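\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\Reg{\mathop{\rm Reg}\nolimits}
\def\tr{\mathop{\rm tr}\nolimits}
\def\hl{\hat{\boldsymbol{\lambda}}}

\begin{document}

\title{The Poisson Empirical Bayes Regret Beyond the Leading Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the means of $n$ Poisson counts are drawn from an unknown prior on an interval $[a,b]$. The worst-case total regret of Robbins' estimator and the minimax regret are both known to be of order $L^2$, where $L=\log n/\log\log n$. We determine both quantities explicitly, up to an additive error $O(L)$. This gives their expansions to every order in $1/\log\log n$. Robbins' estimator is minimax to first order but not to second order: its excess is asymptotic to $2b\log\{4b/(b-a)\}L^2/\log\log n$. A minimum chi-square adjustment, with atoms at the zeros of a data-dependent Chebyshev polynomial, is minimax up to $O(L)$.
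\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the price of not knowing the prior when many Poisson means are estimated together. Fix $0\le a<b<\infty$, and let $\mathcal G$ be the set of all distributions on $[a,b]$. The pairs $(\Lambda_i,Y_i)$, $i=1,\dots,n$, are i.i.d., with $\Lambda_i\sim G\in\mathcal G$ and $Y_i|\Lambda_i\sim Po(\Lambda_i)$. Only the $Y_i$ are observed. Write $P$ for their marginal distribution and $m_y=y!P(y)=\int\lambda^ye^{-\lambda}dG(\lambda)$. Under squared error loss the Bayes rule is
\[
\delta(y)=\delta^G(y)=\frac{(y+1)P(y+1)}{P(y)}=\frac{m_{y+1}}{m_y}.
\]
It is nondecreasing, with values in $[a,b]$. The regret of an estimator $\hl=(\hat\lambda_1,\dots,\hat\lambda_n)$ is its total risk less that of the Bayes rule. The regret and the minimax regret are thus
\[
\Reg_n(G,\hl)=\sum_{i=1}^nE\bigl(\hat\lambda_i-\delta^G(Y_i)\bigr)^2,\qquad
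R_n=\inf_{\hl}\sup_{G\in\mathcal G}\Reg_n(G,\hl).
\]

The estimator of Robbins (1956), denoted $\hl^R$, replaces $P$ by the empirical distribution of the counts. Put $L=\log n/\log\log n$. Brown, Greenshtein and Ritov (2013, Theorem 1) found that its regret is of exact order $L^2$, when the sample size is Poisson and the priors have bounded support and do not collapse to the origin. Polyanskiy and Wu (2021) repaired a step of that argument and proved the upper bound for a fixed sample size. They also showed that no estimator has a smaller order: $R_n\asymp L^2$ for priors on $[0,b]$. The same order is attained by minimum distance estimators, see Jana, Polyanskiy and Wu (2022), and by minimizers of an unbiased risk estimate, see Jana, Polyanskiy, Teh and Wu (2023) and Brick, Han, Mart\'inez Le\'on and Shen (2026). The last paper also extends the bound for $\hl^R$ to nonrandom means.

These results hold up to constant factors, and they do not separate Robbins' estimator from its smoothed competitors. Shen and Wu (2022) obtained a separation for heavy-tailed priors. For bounded priors, as we shall see, even the leading constant is not enough to give one. Our purpose is to find the terms that follow it. Let
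\begin{equation}\label{constants}
\kappa=\frac{(b-a)^2}{16b},\qquad
\gamma=\frac{4b}{\pi^2}\int_{(a+b)/2}^b\arcsin^2\Bigl(\frac{2\rho-a-b}{b-a}\Bigr)\frac{d\rho}{\rho^2},
\end{equation}
and, with $k$ ranging over the nonnegative integers,
\begin{equation}\label{Vn}
K(x)=\max\{k:\ k!\le nx^k\},\qquad B(k)=\log\frac{k!}{n\kappa^k},\qquad
V_n=\frac b2\max_k\Bigl\{k^2-\frac{(B(k)_+)^2}{\gamma}\Bigr\}.
\end{equation}
We prove that
\begin{equation}\label{main}
R_n=V_n+O(L),\qquad\text{whereas}\qquad \sup_{G\in\mathcal G}\Reg_n(G,\hl^R)=\frac b2K(b)^2+O(L).
\end{equation}
The error terms are of the order of the square root of the main terms.

\medskip
\noindent{\bf Example 1:} For priors on $[0,b]$ we have $\kappa=b/16$ and $\gamma=16\pi^{-2}\log2-1\approx0.124$. In this case \eqref{main} implies
\[
R_n=\frac b2\,K\Bigl(\frac b{16}\Bigr)^2\Bigl(1+\frac{16\pi^{-2}\log 2-1+o(1)}{(\log\log n)^2}\Bigr),
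\]
and Robbins' estimator exceeds this value by $(b\log16+o(1))(\log n)^2/(\log\log n)^3$.
\medskip

Several of our tools are borrowed. The reduction to the estimation of the function $\delta^G$, and its linearization around a base prior, follow Polyanskiy and Wu (2021). In place of their use of Assouad's lemma we use the van Trees inequality, see Gill and Levit (1995). Approximating a mixture by one with few atoms and the same first moments is a standard device, see Ghosal and van der Vaart (2001). Roueff and Ryd\'en (2005) obtained a sharp constant for projection estimators of a Poisson mixing density, and Chen and Wu (2026) applied polynomial approximation to the regret in the normal model. The polynomials of Lemma \ref{lem:cheb} are the classical ones of Bernstein and Szeg\H o, see Szeg\H o (1975, Section 2.6).

Section \ref{sec:est} defines an estimator that attains $V_n+O(L)$. Section \ref{sec:nodes} studies the finite mixtures on which it is based. Section \ref{sec:robbins} evaluates the regret of Robbins' estimator at every prior. The main theorem is stated and proved in Section \ref{sec:minimax}.

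\section{A minimum chi-square adjustment of Robbins' estimator}
\label{sec:est}

Throughout, $c$ and $C$ are positive constants that may change from line to line. They, and all $O(\cdot)$ and $o(\cdot)$ terms, depend only on $a$ and $b$, and $n$ exceeds a threshold that depends only on $a$ and $b$. Put
\[
M=\lceil2L\rceil,\qquad y_0=\lfloor L/4\rfloor,\qquad d=\lceil22\sqrt{bM}\,\rceil .
\]
Let $\omega$ be the arcsine distribution on $[a,b]$, that is, the law of $\frac{a+b}2+\frac{b-a}2\cos\phi$ for $\phi$ uniform on $[0,\pi]$. For any positive numbers $m=(m_0,\dots,m_k)$ define
\begin{equation}\label{defs}
\Omega(\lambda)=\sum_{y<k}\frac{\lambda^y}{m_y},\qquad
t=2\Bigl(\frac{b-a}4\Bigr)^k\exp\Bigl(-\int\log\Omega\,d\omega\Bigr),\qquad
\beta_k(m)=\frac t{\sqrt{k!\,m_k}} .
\end{equation}
Lemma \ref{lem:cheb} below constructs from $\Omega$ a polynomial with $k$ zeros $x_1,\dots,x_k$ in $(a,b)$. We call them the nodes of $(k,m)$.

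We build a decision function $\Delta$ from $n-1$ observations, in three steps. The estimator $\hl^\Delta$ estimates $\Lambda_i$ by $\Delta(Y_i)$, where $\Delta$ is computed without $Y_i$. Hence
\begin{equation}\label{loo}
\Reg_n(G,\hl^\Delta)=nE\sum_yP(y)\bigl(\Delta(y)-\delta(y)\bigr)^2 .
\end{equation}
Robbins' estimator has the same form. Its decision function is $(y+1)N(y+1)/(N(y)+1)$, where $N(y)$ is the number of the other observations that equal $y$.

\subsection{Step 1}

Split the $n-1$ observations into samples of sizes $n_1=\lfloor n/L\rfloor$ and $n_2=n-1-n_1$, with empirical distributions $\hat P_1$ and $\hat P_2$. Let
\[
\hat m_y=y!\hat P_1(y),\qquad T=M\wedge\min\{y:\ n_1\hat P_1(y)<L^4\}.
\]
Let $k$ be the smallest integer such that
\begin{equation}\label{rule}
3L/4\le k\le T-d\qquad\text{and}\qquad nk^2\beta_k^2(\hat m)\le1 .
\end{equation}
If there is no such integer, or if $\hat m_{y_0+1}<b\hat m_{y_0}/2$, we stop. In that case $\Delta$ is Robbins' decision function computed from the second sample and truncated to $[a,b]$.

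\subsection{Step 2}

Let $x_1,\dots,x_k$ be the nodes of $(k,\hat m)$. Among the functions $\tilde P(y)=\sum_iw_ie^{-x_i}x_i^y/y!$ with real weights $w_i$, choose the one that minimizes
\[
\sum_{y<T}\frac{(\hat P_2(y)-\tilde P(y))^2}{\hat P_1(y)} .
\]
This is a linear least squares problem. Its solution is unique, since the nodes are distinct and $k\le T$.

\subsection{Step 3}

Let $\Delta(y)$ be $(y+1)\tilde P(y+1)/\tilde P(y)$, truncated to $[a,b]$. If $\tilde P(y)\le0$, let $\Delta(y)=b$.

\subsection{Discussion}

Here is an informal account of \eqref{main}. Robbins' estimator spends one parameter on each value $y$ that is likely to be observed, at a cost of about $y\delta(y)$. There can be $K(b)$ such values. The adjusted estimator spends only $k$ parameters, and its bias is governed by $\beta_k$. If $\delta\equiv b$, then $n\beta_k^2$ is roughly $e^{-B(k)}$, so that about $K(\kappa)$ parameters suffice.

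This is not quite the worst case. A prior whose Bayes rule starts below $b$ makes the first parameters cheaper, but it can force the use of more parameters. The maximum in \eqref{Vn} balances these two effects.

\section{Poisson mixtures on the nodes}
\label{sec:nodes}

By Stirling's formula, $\lfloor xL\rfloor!=n^{x+o(1)}$ and $K(x)\sim L$ for fixed $x>0$, while $C^L=n^{o(1)}$. For every $G\in\mathcal G$,
\begin{equation}\label{tail}
P(y)\le\frac{b^y}{y!},\qquad P(y+1)\le\frac{b}{y+1}P(y),\qquad \sum_{y\ge M}P(y)\le n^{-2+o(1)}.
\end{equation}
Both $\hl^R$ and $\hl^\Delta$ have zero regret when $G$ is the point mass at $0$. We exclude this prior from the proofs, so that all $P(y)$ are positive.

\subsection{The nodes}

\begin{lemma}\label{lem:cheb}
Let $\Omega$ and $t$ be as in \eqref{defs}. There is a monic polynomial $q$ of degree $k$, with distinct zeros $x_1,\dots,x_k\in(a,b)$, such that
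\[
|q|\le t\,\Omega\ \text{ on }[a,b],\qquad |q'(x_i)|\ge\frac{2}{b-a}\,t\,\Omega(x_i).
\]
\end{lemma}

\begin{proof}
Write $\lambda=\frac{a+b}2+\frac{b-a}2\cos\phi$. Then $\Omega(\lambda)$ is a positive cosine polynomial of degree $k-1$. Let $h(z)=\sum_jh_jz^j$ be the square of its Fej\'er--Riesz factor. Thus $h$ is a real polynomial of degree at most $2k-2$, it has no zeros in the closed unit disc, $h_0>0$, and $|h(e^{i\phi})|=\Omega(\lambda)$. The mean value property gives $\log h_0=\int\log\Omega\,d\omega$. Define
\[
q(\lambda)=t\sum_jh_j\cos\bigl((k-j)\phi\bigr)=t\,\Omega(\lambda)\cos\Phi(\phi),\qquad \Phi(\phi)=k\phi-\arg h(e^{i\phi}).
\]
This is a polynomial in $\lambda$ of degree $k$, with leading coefficient $th_02^{k-1}(2/(b-a))^k=1$. Since $h>0$ on $[-1,1]$, we have $\Phi(0)=0$ and $\Phi(\pi)=k\pi$. For $|\zeta|<1$ the derivative of $\arg(1-\zeta e^{i\phi})$ is $1-{\rm Re}\,(1-\zeta e^{i\phi})^{-1}<1/2$. Factoring $h$, we get $\Phi'\ge k-(2k-2)/2=1$. So $\cos\Phi$ has $k$ zeros in $(0,\pi)$, and at each of them $|dq/d\phi|\ge t\,\Omega$. Finally, $|d\lambda/d\phi|\le(b-a)/2$.
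\end{proof}

\subsection{The number of nodes}

For $0<\rho\le b$ let
\[
\psi(\rho)=\log\frac b\rho-2\int\log_+\frac\lambda\rho\,d\omega(\lambda).
\]

\begin{lemma}\label{lem:beta}
Let $L/2\le k\le M$ and $e^{-b}\le m_0\le1$. Suppose that the ratios $\rho_y=m_{y+1}/m_y$, $y<k$, are nondecreasing, lie in $(0,b]$, and satisfy $\rho_{y_0}\ge b/4$. Then
\[
\log\bigl(n\beta_k^2(m)\bigr)=\sum_{y<k}\psi(\rho_y)-B(k)+O(\log L),\qquad
\beta_k^2(m)\le e^{-cL}\frac{m_k}{k!}.
\]
\end{lemma}

\begin{proof}
By monotonicity, the largest of the $k$ terms of $\Omega(\lambda)$ is $m_0^{-1}\prod_{y<k-1}\max(1,\lambda/\rho_y)$. Hence, uniformly on $[a,b]$,
\[
\log\Omega(\lambda)=\sum_{y<k}\log_+(\lambda/\rho_y)+O(\log L).
\]
Also $\log m_k=\sum_{y<k}\log\rho_y+O(1)$. Substitution in \eqref{defs} gives the first claim. Since $\int\log(\lambda-a)\,d\omega=\log\frac{b-a}4$, the same two relations give
\[
\log\frac t{m_k}=-\sum_{y<k}\int\log\frac{\max(\lambda,\rho_y)}{\lambda-a}\,d\omega(\lambda)+O(\log L).
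\]
All these integrals are nonnegative, and those with $y\ge y_0$ are at least $c$. The second claim follows, because $\beta_k^2(m)=(t/m_k)^2m_k/k!$.
\end{proof}

The next lemma is the source of the constant $\gamma$.

\begin{lemma}\label{lem:var}
Let $J\ge0$.

(i) Every finite sequence $\rho_0,\rho_1,\ldots$ in $(0,b]$ satisfies
\[
\sum_y\min(y,J)(b-\rho_y)\ge bJ\sum_y\psi(\rho_y)-\frac{b\gamma J^2}2-bJ .
\]

(ii) There is a nondecreasing sequence $\rho_y\in[\frac{a+b}2,b]$, with $\rho_y=b$ for $y\ge J$, such that
\[
\sum_y\psi(\rho_y)\ge\gamma J,\qquad \sum_yy(b-\rho_y)\le\frac{b\gamma J^2}2+bJ .
\]
\end{lemma}

\begin{proof}
Differentiation shows that $b\psi(\rho)=\int_\rho^bs$, where $s(\rho)=(b/\rho)\{2\omega([0,\rho])-1\}$. Let $I=[\frac{a+b}2,b]$. To the left of $I$ we have $s\le0$. On $I$, write $\rho=\frac{a+b}2+\frac{b-a}2\sin\phi$ with $0\le\phi\le\pi/2$. Then $s=2b\phi/(\pi\rho)$. This increases strictly from $0$ to $1$, because $\sin\phi\ge\phi\cos\phi$. By \eqref{constants}, $\int_Is^2=b\gamma$.

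(i) Since $s\le1$,
\[
bJ\psi(\rho_y)-\min(y,J)(b-\rho_y)=\int_{\rho_y}^b\{Js-\min(y,J)\}\le\int_I(Js-y)_+ .
\]
Sum over $y$, using $\sum_{y\ge0}(x-y)_+\le x^2/2+x$ for $x\ge0$.

(ii) For $y<J$ let $\rho_y\in I$ solve $s(\rho_y)=y/J$. Then
\[
b\sum_y\psi(\rho_y)=\int_Is\cdot\#\{y\ge0:\ y<Js\}\ge b\gamma J,\qquad
\sum_yy(b-\rho_y)=\int_I\sum_{y<Js}y\le\int_I\frac{Js(Js+1)}2 .\qedhere
\]
\end{proof}

\subsection{Bias and variance}

Fix $G$, and put $W_y=y!m_y$ and $\eta_y=b-\delta(y)$. We represent a function $\tilde P$ on the nonnegative integers by the vector $(\tilde P(y)/\sqrt{P(y)})_{0\le y\le M}$. Then $Po(\lambda)$ is represented by $e^{-\lambda}u(\lambda)$, and $P$ itself by $p$, where
\[
u(\lambda)=\bigl(\lambda^y/\sqrt{W_y}\bigr)_{y\le M},\qquad p=\bigl(\sqrt{P(y)}\bigr)_{y\le M}=\int u(\lambda)e^{-\lambda}dG(\lambda).
\]
Define the matrix $D$ by
\[
(Dv)_y=\sqrt{(y+1)\delta(y)}\,v_{y+1}-\delta(y)v_y,\qquad 0\le y<M .
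\]
Its operator and Frobenius norms satisfy $\|D\|^2\le CL$ and $\|D\|_F^2\le CL^2$. If $v$ represents $\tilde P-P$ and $\tilde P(y)>0$, then
\begin{equation}\label{linear}
\sqrt{P(y)}\Bigl(\frac{(y+1)\tilde P(y+1)}{\tilde P(y)}-\delta(y)\Bigr)=\frac{P(y)}{\tilde P(y)}\,(Dv)_y .
\end{equation}
Call the pair $(G,k)$ \emph{regular} if
\[
3L/4\le k\le3L/2,\qquad \delta(y_0)\ge b/4,\qquad m_k\ge n^{-1/3}.
\]

\begin{lemma}\label{lem:proj}
Let $(G,k)$ be regular, let $x_1,\dots,x_k\in[a,b]$ be distinct, and let $q(\lambda)=\prod_i(\lambda-x_i)$. Let $\Pi$ be the orthogonal projection on $\mathcal S={\rm span}\{u(x_1),\dots,u(x_k)\}$.

(i) $\|p-\Pi p\|\le CW_k^{-1/2}\int|q(\lambda)|e^{-\lambda}dG(\lambda)$.

(ii) If $Q$ is the projection on some of the coordinates $y\ge k+d$, then $\|Q\Pi\|\le L^{-2}$.

(iii) $\displaystyle -CL-kd\,\eta_{y_0}\le\|D\Pi\|_F^2-\Bigl(\frac{bk^2}2-\sum_{y<k-d}y\eta_y\Bigr)\le CL$.
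\end{lemma}

\begin{proof}
(i) Take a unit vector $v\perp\mathcal S$, and let $F(\lambda)=\langle v,u(\lambda)\rangle=\sum_yF_y\lambda^y$. Then $F(x_i)=0$ for all $i$, and $\sum_yF_y^2W_y=1$. Put $r^2=k\delta(k-1)\ge kb/4$. The ratios $W_{y+1}/W_y=(y+1)\delta(y)$ increase, so $W_y\ge W_kr^{2(y-k)}$ for every $y$. Therefore $\sum_yF_y^2r^{2y}\le r^{2k}/W_k$. The polynomial
\[
F^*(z)=F(z)\prod_i\frac{r^2-x_iz}{r(z-x_i)}
\]
has the same modulus as $F$ on $|z|=r$. By Parseval's identity and the Cauchy--Schwarz inequality, $|F^*(\lambda)|\le(1-b^2/r^2)^{-1/2}r^kW_k^{-1/2}$ on $[a,b]$. It follows that
\[
|F(\lambda)|\le(1-4b/k)^{-k-1/2}\,W_k^{-1/2}|q(\lambda)|\le CW_k^{-1/2}|q(\lambda)| .
\]
Integrate against $e^{-\lambda}dG$, and take the supremum over $v$.

(ii) For $k\le y\le M$ let $\sum_{j<k}c_{yj}\lambda^j$ interpolate $\lambda^y$ at $x_1,\dots,x_k$. Then $\mathcal S$ is the graph $\{(v,Av):v\in\mathbb R^k\}$ of the matrix $A_{yj}=c_{yj}\sqrt{W_j/W_y}$. A divided difference of $\lambda^y$ of order $l$ is at most $\binom ylb^{y-l}$. So Newton's interpolation formula gives
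\[
|c_{yj}|\le\sum_l\binom ylb^{y-l}\binom ljb^{l-j}\le\binom yj(2b)^{y-j}.
\]
If $j<y_0$, then $|c_{yj}|\le n^{o(1)}$, $W_j\le n^{1/4+o(1)}$ and $W_y\ge W_k\ge n^{3/4-1/3-o(1)}$. Hence $|A_{yj}|\le n^{-1/13}$. If $j\ge y_0$, then $W_y/W_j\ge(y!/j!)(b/4)^{y-j}$, and for $y-j\ge d$ we get
\[
|A_{yj}|\le\frac{(4\sqrt{bM})^{y-j}}{(y-j)!}\le\Bigl(\frac{4e\sqrt{bM}}{y-j}\Bigr)^{y-j}\le2^{-d}.
\]
Let $A'$ agree with $A$ where $y<k+d$ and $j\ge k-d$, and vanish elsewhere. Let $\Pi'$ be the orthogonal projection on its graph. A unit vector in either graph is within $\|A-A'\|$ of the other graph. Since $\Pi-\Pi'=(I-\Pi')\Pi-\Pi'(I-\Pi)$,
\begin{equation}\label{block}
\|\Pi-\Pi'\|\le2\|A-A'\|\le2M\max(2^{-d},n^{-1/13})\le L^{-2}.
\end{equation}
The matrix $\Pi'$ is block diagonal. It is the identity on the coordinates $y<k-d$, a projection of rank $d$ on the window $k-d\le y<k+d$, and zero on $y\ge k+d$. This proves (ii).

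(iii) Let $H=D^\top D$. By \eqref{block}, $\|D\Pi\|_F^2=\tr(H\Pi)=\tr(H\Pi')+O(1)$. The matrix $H$ is tridiagonal. Its diagonal entries are $y\delta(y-1)+O(1)$, the first term being zero for $y=0$, and its other entries are $O(\sqrt L)$. Since $\delta$ is monotone and bounded, the first block contributes
\[
\frac{b(k-d)^2}2-\sum_{y<k-d}y\eta_y+O(L)
\]
to $\tr(H\Pi')$. The principal submatrix of $H$ on the window has all its eigenvalues between $k(b-\eta_{y_0})-C\sqrt L$ and $kb+C\sqrt L$. So the window contributes $d$ times a number in this range. As $d^2=O(L)$, the claim follows.
\end{proof}

\section{The regret of Robbins' estimator}
\label{sec:robbins}

The following theorem refines the calculations of Brown, Greenshtein and Ritov (2013) and of Polyanskiy and Wu (2021, Appendix C).

\begin{theorem}\label{thm:robbins}
Uniformly in $G\in\mathcal G$,
\[
\Reg_n(G,\hl^R)=\sum_{y:\,nP(y)\ge1}(y+1)\delta^G(y)+O(L).
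\]
Consequently, $\sup_{G\in\mathcal G}\Reg_n(G,\hl^R)=\frac b2K(b)^2+O(L)$.
\end{theorem}

\begin{proof}
Fix $y$, and let $N$ and $N'$ be the numbers of observations equal to $y$ and to $y+1$. Put $\nu=\nu_y=nP(y)$ and $\alpha=P(y+1)/(1-P(y))$. Given $N$, the count $N'$ is binomial with parameters $n-N$ and $\alpha$. So the contribution of $y$ to the regret is
\begin{align*}
U_y&=(y+1)^2E\Bigl[\frac1N\Bigl(N'-\frac{P(y+1)}{P(y)}N\Bigr)^2;\,N>0\Bigr]\\
&=(y+1)^2\alpha(1-\alpha)E\Bigl[\frac{n-N}N;\,N>0\Bigr]
+\Bigl(\frac{(y+1)\alpha}{P(y)}\Bigr)^2E\Bigl[\frac{(N-\nu)^2}N;\,N>0\Bigr].
\end{align*}
We have $(y+1)\alpha\le CP(y)$, because $P(0)\ge e^{-b}$ and $P(y)\le1/e$ for $y\ge1$. We also use $E(N+1)^{-1}\le1/\nu$.

A shift of the binomial index shows that the first term equals $(y+1)\delta(y)(1-\alpha)E\xi$, where $\xi=1(N\ge2)N/(N-1)$. Since $\xi\le N$ and $|\xi-1|\le3/(N+1)$, we have $E\xi\le\nu$ and $|E\xi-1|\le3/\nu$. The expectation in the second term is at most $EN=\nu$ if $\nu\le1$. If $\nu\ge1$, it is at most
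\[
2E\frac{(N-\nu)^2}{N+1}\le2\Bigl(\frac{(\nu+1)^2}\nu-(\nu+1)\Bigr)\le4 .
\]
Altogether,
\[
\bigl|U_y-(y+1)\delta(y)1(\nu_y\ge1)\bigr|\le C(y+1)\min(\nu_y,1/\nu_y)+C\min(\nu_y,1).
\]
By \eqref{tail}, $\nu_{y+1}\le\nu_y/2$ for $y\ge2b$, and $\nu_y<1$ for $y>K(b)$. Hence the right side sums to $O(L)$, which proves the first claim.

The sum in the theorem is at most $b(K(b)+1)(K(b)+2)/2$. For the point mass at $b$ we have $\delta\equiv b$, and $\nu_y=ne^{-b}b^y/y!\ge1$ for all $y<K(b)$. This proves the second claim.
\end{proof}

\section{Asymptotics for the minimax regret}
\label{sec:minimax}

Let $k_*$ attain the maximum in \eqref{Vn}. Comparison with $k=K(\kappa)$ gives $(B(k_*)_+)^2\le\gamma(k_*^2-K(\kappa)^2)$. In particular $B(k_*)\le\sqrt\gamma\,k_*$, and so $K(\kappa)\le k_*\le K(\kappa e^{\sqrt\gamma})$. It follows that
\begin{equation}\label{kstar}
k_*\sim L,\qquad B(k_*)_+=o(L),\qquad V_n\sim bL^2/2 .
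\end{equation}
We shall also use
\begin{equation}\label{incr}
B(k)-B(k-1)=\log(k/\kappa)\sim\log L,\qquad\text{uniformly for } L/2\le k\le M .
\end{equation}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $0\le a<b<\infty$, and let $V_n$ be given by \eqref{constants} and \eqref{Vn}. There is a constant $C=C(a,b)$ such that, for all large $n$,
\[
V_n-C\frac{\log n}{\log\log n}\ \le\ R_n\ \le\ \sup_{G\in\mathcal G}\Reg_n(G,\hl^\Delta)\ \le\ V_n+C\frac{\log n}{\log\log n}.
\]
\end{theorem}

\begin{proof}[Proof of the upper bound]
Fix $G$. By Bernstein's inequality, with probability at least $1-2(M+1)e^{-cL^2}$,
\[
n_1|\hat P_1(y)-P(y)|\le\max\{n_1P(y),L^4\}/(2L)\qquad\text{for all }y\le M .
\]
Since $|\Delta-\delta|\le b$, the complementary event contributes $o(1)$ to \eqref{loo}. From now on we condition on a first sample that satisfies these inequalities, and we denote by $R$ the conditional value of \eqref{loo}. We have
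\begin{equation}\label{pilot}
|P(y)/\hat P_1(y)-1|\le1/L\quad\text{and}\quad nP(y)\ge L^5/2\qquad\text{for }y<T .
\end{equation}
Hence $T\le K(b)+1<M$, and then $nP(T)\le3L^5$. Also, $\beta_j(\hat m)/\beta_j(m)\in[1/2,2]$ for $1\le j<T$.

\medskip\noindent\emph{The case in which the procedure stops at Step 1.}
Truncation does not increase the loss. So Theorem \ref{thm:robbins}, applied with sample size $n_2+1=n(1+O(1/L))$, gives
\[
R\le\sum_{y:\,nP(y)\ge1}(y+1)\delta(y)+CL .
\]
If $T\le0.8L$, then \eqref{tail} shows that $nP(y)<1$ for $y\ge0.9L$. If $T>0.8L$ and $\hat m_{y_0+1}<b\hat m_{y_0}/2$, then $\delta(y)\le2b/3$ for $y\le y_0$. In both situations $R\le(1-c)bL^2/2\le V_n$, by \eqref{kstar}.

In any other situation the procedure does not stop. Indeed, we then have $T>0.8L$ and $\delta(y_0)\ge b/4$. For $j=T-d$, Lemma \ref{lem:beta} gives
\[
n\beta_j^2(m)\le e^{-cL}nP(j)\le e^{-cL}(4M/b)^d\,nP(T)\le e^{-cL+o(L)},
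\]
so $j$ satisfies \eqref{rule}.

\medskip\noindent\emph{The error of the fit in Step 2.}
Suppose now that the procedure does not stop. The pair $(G,k)$ is regular: $3L/4\le k\le K(b)$, $\delta(y_0)\ge b/4$, and $m_k\ge k!/n\ge n^{-1/3}$ by \eqref{pilot}. We use Lemma \ref{lem:proj} with the nodes of $(k,\hat m)$. For the corresponding $\Omega$ we have $\int\Omega e^{-\lambda}dG=\sum_{y<k}m_y/\hat m_y\le2k$. Lemmas \ref{lem:cheb} and \ref{lem:proj}(i), together with \eqref{rule}, yield
\[
\|p-\Pi p\|\le Ck\beta_k(\hat m)\le Cn^{-1/2}.
\]

Let $X$ represent $\hat P_2$. It has mean $p$ and covariance matrix $(I-pp^\top)/n_2$. Let $\Theta$ be the diagonal matrix with entries $P(y)/\hat P_1(y)$ for $y<T$ and $0$ for $y\ge T$. Then $\tilde P$ is represented by $\hat\Pi X$, where $\hat\Pi$ is a linear projection onto $\mathcal S$ that satisfies the normal equations $\Pi\Theta(I-\hat\Pi)=0$. Let $Q$ be the projection on the coordinates $y\ge T$. By \eqref{pilot} and Lemma \ref{lem:proj}(ii), $\|\Pi(I-\Theta)\|\le1/L+\|\Pi Q\|\le2/L$. Since $\Pi-\hat\Pi=\Pi(I-\Theta)(I-\hat\Pi)$, we conclude that $\|\Pi-\hat\Pi\|\le4/L$.

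Put $v=\hat\Pi X-p$. Its mean is $(\hat\Pi-I)(p-\Pi p)$, which has norm at most $Cn^{-1/2}$. Therefore
\begin{align}
nE\|Dv\|^2&\le C\|D\|^2+(n/n_2)\|D\hat\Pi\|_F^2\le\|D\Pi\|_F^2+CL,\label{v1}\\
nE\|Qv\|^2&\le C+(n/n_2)\|Q\Pi\hat\Pi\|_F^2\le C.\label{v2}
\end{align}
Moreover, $v_y-Ev_y$ is the centered average of $n_2$ independent copies of $1(Y<T)\hat\Pi_{y,Y}/\sqrt{P(Y)}$. This variable has second moment at most $\|\hat\Pi\|^2\le4$, and by \eqref{pilot} it is bounded by $\sqrt n$. Hence $Ev_y^4\le C/n^2$.

\medskip\noindent\emph{The error of the ratio in Step 3.}
Let $\ell_y=P(y)(\Delta(y)-\delta(y))^2$, so that $\ell_y\le b^2P(y)$. If $y<M$ and $|v_y|\le\epsilon\sqrt{P(y)}$ for some $\epsilon<1$, then \eqref{linear} gives $\ell_y\le(1-\epsilon)^{-2}(Dv)_y^2$. Taking $\epsilon=1/L$ and $\epsilon=1/2$ we obtain, respectively,
\begin{align*}
\ell_y&\le(1-1/L)^{-2}(Dv)_y^2+b^2L^4v_y^4/P(y),&& y<T,\\
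\ell_y&\le4(Dv)_y^2+4b^2v_y^2\le CL(v_y^2+v_{y+1}^2),&& T\le y<M .
\end{align*}
For $y<T$ we have $nL^4Ev_y^4/P(y)\le C/L$, by \eqref{pilot}. The values $y\ge M$ contribute $o(1)$ to $R$, by \eqref{tail}. So \eqref{v1}, \eqref{v2} and Lemma \ref{lem:proj}(iii) give
\begin{equation}\label{oracle}
R\le\frac{bk^2}2-\sum_{y<k-d}y\eta_y+CL .
\end{equation}

\medskip\noindent\emph{Comparison with $V_n$.}
If $k\le0.8L$, then $R\le V_n$ by \eqref{oracle} and \eqref{kstar}. Otherwise $k-1$ violates the second condition in \eqref{rule}. By Lemma \ref{lem:beta} and \eqref{incr},
\[
\sum_{y<k-1}\psi(\delta(y))\ge B(k-1)-C\log L\ge B(k'),
\]
where $k'=k-C'$ for a suitable positive integer $C'=C'(a,b)$. The sequence $\eta_y$ is nonnegative and nonincreasing, so
\[
\sum_{y<k-d}y\eta_y-\sum_{y<k-1}\min(y,L/2)\eta_y\ge\eta_{k-d}\,(cL^2-Ld/2)\ge0 .
\]
Lemma \ref{lem:var}(i) now shows that, for every $0\le J\le L/2$,
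\[
R\le\frac{bk'^2}2-bJB(k')+\frac{b\gamma J^2}2+CL .
\]
If $B(k')\le\gamma L/2$, take $J=B(k')_+/\gamma$. This gives $R\le V_n+CL$. Otherwise take $J=L/2$. This gives $R\le bK(b)^2/2-b\gamma L^2/8+CL\le V_n$, by \eqref{kstar}.
\end{proof}

\begin{proof}[Proof of the lower bound]
We construct a prior whose weights at the nodes can be varied freely on a scale larger than the sampling error. We then apply the van Trees inequality.

\medskip\noindent\emph{The base prior.}
Let $J=B(k_*)_+/\gamma=o(L)$. Take $\rho_y$ from Lemma \ref{lem:var}(ii), and put $\bar m_y=\prod_{j<y}\rho_j$. Then $\sum_y\psi(\rho_y)\ge B(k_*)$, and only the terms with $y<J$ can be nonzero. By Lemma \ref{lem:beta} and \eqref{incr}, there is a positive integer $C'=C'(a,b)$ such that $k=k_*-C'$ satisfies
\begin{equation}\label{room}
n\beta_k^2(\bar m)\ge L^{10}.
\end{equation}
Let $\Omega$, $t$, $q$ and $x_1,\dots,x_k$ correspond to $(k,\bar m)$. Let $G$ have mass $g_i=1/(2k\Omega(x_i))$ at $x_i$, mass $\bar m_k/(2b^k)$ at $b$, and its remaining mass at $a$. This is possible because $\Omega\ge1$ and $\bar m_k\le b^k$. Below, $P$, $m_y$, $\delta$, $\eta_y$, $W_y$, $D$ and $\Pi$ refer to this prior and these nodes.

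Each of $x_i^y/\Omega(x_i)$, $\bar m_kb^{y-k}$ and $a^y$ is at most $\bar m_y$, for every $y$. The second equals $\bar m_y$ when $y\ge J$. Thus
\begin{equation}\label{moments}
m_y\le2\bar m_y\quad(y\ge0),\qquad m_y\ge e^{-b}\bar m_y/2\quad(y\ge J).
\end{equation}
With $j=\lceil J\rceil$ we get $\delta(y_0)^{y_0-j}\ge m_{y_0}/m_j\ge cb^{y_0-j}$, whence $\eta_{y_0}\le C/L$. Also $m_k\ge c(b/2)^k$. So $(G,k)$ is regular.

Put $z_y=\log(m_y/\bar m_y)$. By \eqref{moments}, $z_k-z_y\ge-C$ for all $y$. We have $\delta(y)-\rho_y\ge\rho_y\log(\delta(y)/\rho_y)=\rho_y(z_{y+1}-z_y)$, and $y\rho_y$ increases with $y$. Summation by parts gives
\[
\sum_{y<k}y\bigl(\delta(y)-\rho_y\bigr)\ge\sum_{y=1}^{k-1}\bigl(y\rho_y-(y-1)\rho_{y-1}\bigr)(z_k-z_y)\ge-CL .
\]
By Lemma \ref{lem:var}(ii), therefore, $\sum_{y<k}y\eta_y\le b\gamma J^2/2+CL$. Lemma \ref{lem:proj}(iii) yields
\begin{equation}\label{trace}
\|D\Pi\|_F^2\ge\frac{bk_*^2}2-\frac{b\gamma J^2}2-CL=V_n-CL .
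\end{equation}

\medskip\noindent\emph{Perturbing the weights.}
Let $\sigma$ be a signed measure with masses $w_i$ at the nodes. Write $P_\sigma(y)=\sum_iw_ie^{-x_i}x_i^y/y!$ and $\chi^2(\sigma)=\sum_{y\ge0}P_\sigma(y)^2/P(y)$. We claim that
\begin{equation}\label{stable}
\max_i|w_i|/g_i\le\sqrt n\,L^{-3}\chi(\sigma).
\end{equation}
Fix $i$. Let $q_i(z)=q(z)/(z-x_i)$, let $\bar x$ be the average of the zeros of $q_i$, and set $F(z)=e^{\bar xz/b}q_i(z)=\sum_yF_yz^y$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{dual}
e^{-b}|w_iq'(x_i)|\le\Bigl|\int F(\lambda)e^{-\lambda}d\sigma\Bigr|=\Bigl|\sum_yF_y\,y!P_\sigma(y)\Bigr|\le\chi(\sigma)\Bigl(\sum_yF_y^2W_y\Bigr)^{1/2}.
\end{equation}
The zeros of $q_i(z+\bar x)$ sum to $0$ and have modulus at most $b$. The inequality between the geometric and arithmetic means therefore gives $|q_i(z+\bar x)|^2\le(|z|^2+b^2)^{k-1}$. Let $Z$ have density $(\pi b)^{-1}e^{-|z|^2/b}$ on the complex plane. Completing the square in the exponent,
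\begin{align*}
\sum_yF_y^2\,y!\,b^y=E|F(Z)|^2&=e^{\bar x^2/b}E|q_i(Z+\bar x)|^2\\
&\le e^b\int_0^\infty(bx+b^2)^{k-1}e^{-x}dx\le e^{2b}b^{k-1}(k-1)!\,.
\end{align*}
By \eqref{moments}, $W_y\le2\bar m_kb^{-k}\,y!\,b^y$ for $y\ge J$. Hence $\sum_{y\ge J}F_y^2W_y\le Ck!\bar m_k$. For $y<J$ we use Cauchy's estimate $|F_y|\le e(1+b)^k$. Since $J=o(L)$, these terms sum to at most $n^{o(1)}$, while $k!\bar m_k=n^{1+o(1)}$. Thus $\sum_yF_y^2W_y\le Ck!\bar m_k$. By Lemma \ref{lem:cheb}, $|q'(x_i)|\ge ct/(kg_i)$. So \eqref{dual} gives $|w_i|/g_i\le Ck\chi(\sigma)/\beta_k(\bar m)$, and \eqref{stable} follows from \eqref{room}.

Let $v(\sigma)\in\mathcal S$ represent $P_\sigma$. By \eqref{stable}, $|P_\sigma(y)|\le\sqrt n\,\chi(\sigma)P(y)$ for all $y$. By \eqref{tail}, the terms with $y>M$ then make up a fraction at most $n^{-1+o(1)}$ of $\chi^2(\sigma)$. Consequently
\begin{equation}\label{chi}
\chi^2(\sigma)\le(1+1/L)\|v(\sigma)\|^2 .
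\end{equation}

\medskip\noindent\emph{The van Trees inequality.}
Choose signed measures $\sigma_1,\dots,\sigma_{k-1}$ on the nodes, each of total mass zero, such that the vectors $v_j=v(\sigma_j)$ are orthonormal. They span a subspace of $\mathcal S$ of codimension one. By \eqref{trace},
\[
\tau:=\sum_j\|Dv_j\|^2\ge\|D\Pi\|_F^2-\|D\|^2\ge V_n-CL ,
\]
and also $\tau\le CL^2$. Let $\alpha=L/\sqrt n$, and for $\theta\in[-\alpha,\alpha]^{k-1}$ put $G_\theta=G+\sum_j\theta_j\sigma_j$. By \eqref{stable} and \eqref{chi}, $|dG_\theta/dG-1|\le1/L$. Hence $G_\theta\in\mathcal G$. Its marginal $P_\theta$ and its Bayes rule $\delta_\theta$ satisfy $|P_\theta/P-1|\le1/L$ and $|\delta_\theta-\delta|\le C/L$. By \eqref{chi}, the Fisher information matrix of one observation is at most $(1+C/L)I$.

Let $f(\theta)=(\sqrt{P(y)}\,\delta_\theta(y))_{y<M}$. Then
\[
\frac{\partial f_y}{\partial\theta_j}=\frac{P(y)}{P_\theta(y)}\Bigl\{(Dv_j)_y+\bigl(\delta(y)-\delta_\theta(y)\bigr)(v_j)_y\Bigr\}.
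\]
It follows that $\|\partial_jf-Dv_j\|\le CL^{-1/2}$, and so $\sum_j\langle\partial_jf,Dv_j\rangle\ge\tau-CL$.

Give the $\theta_j$ independent prior densities $\alpha^{-1}\cos^2(\pi\theta_j/2\alpha)$. Each has Fisher information $\pi^2/\alpha^2=\pi^2n/L^2$. Take any estimator and any coordinate $i$. We may write $\hat\lambda_i=\hat\delta(Y_i)$, where the function $\hat\delta$ depends on the other $n-1$ observations, and we may assume that it takes values in $[a,b]$. Put $\hat f=(\sqrt{P(y)}\,\hat\delta(y))_{y<M}$. Let $\xi$ be the gradient in $\theta$ of the log joint density of $\theta$ and those $n-1$ observations. With expectations now taken over $\theta$ as well, $E\xi\xi^\top\le n(1+C/L)I$. Integration by parts in $\theta$ gives
\[
E\Bigl\langle\hat f-f(\theta),\sum_j\xi_jDv_j\Bigr\rangle=E\sum_j\langle\partial_jf,Dv_j\rangle\ge\tau-CL .
\]
Since $E\|\sum_j\xi_jDv_j\|^2\le n(1+C/L)\tau$, the Cauchy--Schwarz inequality implies
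\[
E\bigl(\hat\lambda_i-\delta_\theta(Y_i)\bigr)^2\ge\Bigl(1-\frac1L\Bigr)E\|\hat f-f(\theta)\|^2
\ge\Bigl(1-\frac1L\Bigr)\frac{(\tau-CL)^2}{n(1+C/L)\tau}\ge\frac{V_n-CL}n .
\]
Sum over $i$. The regret averaged over the priors $G_\theta$ is at least $V_n-CL$, and hence so is $R_n$.
\end{proof}

\begin{corollary}
As $n\to\infty$,
\begin{gather*}
R_n=\frac b2K(\kappa)^2\Bigl(1+\frac{\gamma+o(1)}{(\log\log n)^2}\Bigr),\\
\sup_{G\in\mathcal G}\Reg_n(G,\hl^R)-R_n\sim2b\log\Bigl(\frac{4b}{b-a}\Bigr)\frac{(\log n)^2}{(\log\log n)^3}.
\end{gather*}
\end{corollary}

\begin{proof}
Write $k=K(\kappa)+x$. By \eqref{kstar} and the bounds preceding it, only $0\le x=o(L)$ matters in \eqref{Vn}. In this range $k^2=K(\kappa)^2+(2+o(1))xL$, and \eqref{incr} gives $B(k)=(1+o(1))(x+O(1))\log\log n$. The maximum of $2xL-(x\log\log n)^2/\gamma$ is $\gamma L^2/(\log\log n)^2$, attained at $x=\gamma L/(\log\log n)^2$. This proves the first claim.

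Next, $B(K(b))=K(b)\log(b/\kappa)+O(\log L)$. So \eqref{incr} gives $K(b)-K(\kappa)\sim L\log(b/\kappa)/\log\log n$. The second claim follows from the first and from Theorem \ref{thm:robbins}, since $b/\kappa=\{4b/(b-a)\}^2$.
\end{proof}

\bigskip
\noindent{\bf Remarks:}
\begin{enumerate}
\item For $a=0$, the substitution $\rho=b(1+\sin\phi)/2$ and an integration by parts give the value used in Example 1:
\[
\gamma=\frac8{\pi^2}\int_0^{\pi/2}\frac{\phi^2\cos\phi}{(1+\sin\phi)^2}\,d\phi
=\frac{16}{\pi^2}\int_0^{\pi/2}\frac{\phi\,d\phi}{1+\sin\phi}-1=\frac{16\log2}{\pi^2}-1 .
\]

\item The leading term $bL^2/2$ depends only on the upper endpoint. The length of the interval enters at the next order, through its logarithmic capacity $(b-a)/4$. The coefficient of the excess of Robbins' estimator is unbounded as $a\uparrow b$. This agrees qualitatively with the simulations of Brown, Greenshtein and Ritov (2013), where the relative gain from smoothing was largest when the means were equal.

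\item The interval $[a,b]$ is fixed and known, and the tuning constants of Section \ref{sec:est} were chosen to make the proof simple. We make no claim about the performance of $\hl^\Delta$ at moderate sample sizes. The remainder $O(L)$ in Theorem \ref{thm:main} is of the order of the cost of one additional node, and we do not determine it.
\end{enumerate}

\section*{References}

\begin{list}{}{\setlength{\itemindent}{-1em}\setlength{\itemsep}{0.3em}}
\item Brick, X., Han, Y., Mart\'inez Le\'on, U. and Shen, Y. (2026). Poisson empirical Bayes via Stein's unbiased risk estimation. arXiv:2612.48985.
\item Brown, L. D., Greenshtein, E. and Ritov, Y. (2013). The Poisson compound decision problem revisited. {\it J. Amer. Statist. Assoc.} {\bf 108}, 741--749. arXiv:1006.4582.
\item Chen, J. and Wu, Y. (2026). Sharp regret--Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
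\item Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. {\it Ann. Statist.} {\bf 29}, 1233--1263.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} {\bf 1}, 59--79.
\item Jana, S., Polyanskiy, Y., Teh, A. and Wu, Y. (2023). Empirical Bayes via ERM and Rademacher complexities: the Poisson model. {\it Proc. 36th Conference on Learning Theory}.
\item Jana, S., Polyanskiy, Y. and Wu, Y. (2022). Optimal empirical Bayes estimation for the Poisson model via minimum-distance methods. arXiv:2209.01328.
\item Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
\item Robbins, H. (1956). An empirical Bayes approach to statistics. {\it Proc. Third Berkeley Symp.} {\bf 1}, 157--163.
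\item Roueff, F. and Ryd\'en, T. (2005). Nonparametric estimation of mixing densities for discrete distributions. {\it Ann. Statist.} {\bf 33}, 2066--2108.
\item Shen, Y. and Wu, Y. (2022). Empirical Bayes estimation: When does $g$-modeling beat $f$-modeling in theory (and in practice)? arXiv:2211.12692.
\item Szeg\H o, G. (1975). {\it Orthogonal Polynomials}, 4th ed. Amer. Math. Soc., Providence.
\end{list}

\end{document}
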